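# The Limits of Saturation Tests for Maximally Permissive Similarity Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhu, van Glabbeek, Takai, Zhang and Tan proved that saturated $(G,R)$-automata are maximally permissive supervisors. They noted that the resulting test is only sufficient and depends on how states are represented. This paper determines, for countable automata, when a test of the same logical form ($\Sigma^1_2$) can also be necessary. An automaton has level 0 if it is image-finite with finitely many initial states, level 1 if it is image-finite with infinitely many, and level 2 otherwise. For given bounds on the levels, an exact test exists if and only if the bounds on the plant and the specification sum to at most 2, or the supervisor is required to be image-finite. In every other case, maximal permissiveness of computable instances is $\Pi^1_2$-complete, even for a fixed plant. In particular, image-finiteness of the specification, which repairs Takai's construction, does not suffice for an exact test.

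## I. Introduction

Supervisory control theory [1] studies how to restrict a discrete event system, called the plant, without disabling its uncontrollable events. In the similarity control problem [2], [3], the plant $G$ and the specification $R$ are nondeterministic automata, and $R$ must simulate the supervised plant. A solution is maximally permissive if its supervised plant simulates that of every other solution.

Takai [3] gave a powerset construction of such a solution. Wang et al. [4] showed that it can fail for infinite systems and that it is correct for image-finite specifications. They also proved that every *saturated $(G,R)$-automaton* is maximally permissive. In their conclusion they consider the verification of a given supervisor. They observe that saturation is only a sufficient condition and is tied to a particular representation of states. They leave finitely presented infinite systems, such as pushdown automata, for future work.

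This paper asks how far the saturation test can be improved. That test annotates a supervisor with sets of pairs of states, and then checks a first-order condition against every candidate successor set. We allow any countable annotation and any arithmetical condition. For countable systems and unrestricted countable supervisors, the table shows whether some such test is both necessary and sufficient. *Finitely branching* means image-finite with finitely many initial states.

| | $R$ finitely branching | $R$ image-finite | $R$ arbitrary |
|---|---|---|---|
| $G$ finitely branching | yes | yes | yes |
| $G$ image-finite | yes | yes | **no** |
| $G$ arbitrary | yes | **no** | **no** |

Each negative entry comes from a $\Pi^1_2$-completeness result for computable instances with a fixed plant. Each positive entry comes from a *saturation certificate*, which makes no assumption on what the states of the supervisor are. For image-finite supervisors, an exact test exists in all nine cases.

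The idea of excluding complete proof methods by $\Pi^1_2$-hardness goes back to Sistla's work on trace inclusion with unbounded nondeterminism [5]. Finkel [6] proved that universality of one-counter Büchi automata is $\Pi^1_2$-complete. These results concern infinite traces. Simulation between countable automata is only $\Sigma^1_1$, and weak simulation of pushdown automata is complete for that class [7]. Our reductions must therefore obtain the extra quantifier from the control problem itself.

The positive results use two known tools: the compactness argument behind Hennessy–Milner theorems [8], and the restriction to maximal successors used for simulation equivalence by Kučera and Mayr [9]. Yin and Lafortune [10] verify maximality in a different setting, namely finite, language-based control under partial observation. The recent paper [11] treats solvability and synthesis with required events.

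Section II fixes notation. Section III constructs the hard instances, and Section IV develops saturation certificates. Section V proves the classification and draws consequences. Section VI concludes.

## II. Preliminaries

An automaton $G=(X,\Sigma,\to,X_0)$ has a state set $X$, a finite event set $\Sigma$, transitions ${\to}\subseteq X\times\Sigma\times X$ and a nonempty set $X_0$ of initial states. It is *image-finite* if each state has finitely many $\sigma$-successors for each $\sigma$. The events are partitioned into controllable ones, $\Sigma_c$, and uncontrollable ones, $\Sigma_{uc}$.

**Convention:** The plant, supervisor and specification are $G=(X,\Sigma,\to,X_0)$, $S=(Y,\Sigma,\to,Y_0)$ and $R=(Z,\Sigma,\to,Z_0)$. The triple $(G,R,S)$ is an *instance*. Positions in words are numbered from 0.

The product $S\|G$ has initial states $Y_0\times X_0$, and $(y,x)\xrightarrow{\sigma}(y',x')$ iff $y\xrightarrow{\sigma}y'$ and $x\xrightarrow{\sigma}x'$. The supervisor is *admissible* if each reachable state $(y,x)$ enables every uncontrollable event that $x$ enables.

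A relation between states is a *simulation* if, whenever it relates $p$ to $q$, it relates each $\sigma$-successor of $p$ to some $\sigma$-successor of $q$. We write $p\sqsubseteq q$ if some simulation relates $p$ to $q$. For automata, $\sqsubseteq$ means that each initial state of the first is simulated by an initial state of the second. It is immediate that
$$p\sqsubseteq(y,x)\quad\text{iff}\quad p\sqsubseteq y\text{ and }p\sqsubseteq x. \tag{1}$$

The set $SP(G,R)$ of *solutions* consists of the admissible $S$ with $S\|G\sqsubseteq R$. A solution $S$ belongs to $MSP(G,R)$ if $S'\|G\sqsubseteq S\|G$ for every solution $S'$, of any cardinality. By (1), this comparison is equivalent to $S'\|G\sqsubseteq S$.

Call $W\subseteq X\times Z$ *stable* if it satisfies the simulation condition for uncontrollable events. Let $W^\uparrow$ be the largest stable relation. For $W\subseteq W^\uparrow$, put
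$$M(W,\sigma)=\{W'\subseteq W^\uparrow:\ \forall(x,z)\in W\ \ \forall x\xrightarrow{\sigma}x'\ \ \exists z\xrightarrow{\sigma}z'\ \ (x',z')\in W'\}.$$
The automaton $\mathcal U$ has state set $\wp(W^\uparrow)$, transitions $W\xrightarrow{\sigma}W'$ for $W'\in M(W,\sigma)$, and initial states
$$U_0=\{W\subseteq W^\uparrow:\ \forall x\in X_0\ \exists z\in Z_0\ \ (x,z)\in W\}.$$
The definition of $M$ gives
$$V\subseteq W\text{ implies }W\sqsubseteq V,\qquad\text{and}\qquad (V,W)\sqsubseteq V\cup W. \tag{2}$$

The automaton $\mathcal U$ is a variant of the one in [4, Corollary 3], and the next lemma is essentially known from [3], [4].

**Lemma 1.** Let $S\in SP(G,R)$. Then $S\sqsubseteq\mathcal U$ and $\mathcal U\in SP(G,R)$. Moreover, $S\in MSP(G,R)$ iff $\mathcal U\|G\sqsubseteq S$.

*Proof:* Put $W_y=\{(x,z):(y,x)\text{ is reachable and }(y,x)\sqsubseteq z\}$. Suppose that $(x,z)\in W_y$, $x\xrightarrow{\sigma}x'$ and $y\xrightarrow{\sigma}y'$. Then $(x',z')\in W_{y'}$ for some $\sigma$-successor $z'$ of $z$. For uncontrollable $\sigma$, admissibility supplies such a $y'$. Hence $\bigcup_yW_y$ is stable, and $y\mapsto W_y$ is a simulation into $\mathcal U$ that maps $Y_0$ into $U_0$.

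The automaton $\mathcal U$ is admissible because $W\xrightarrow{\sigma}W^\uparrow$ for every $\sigma\in\Sigma_{uc}$. The relation $\{((W,x),z):(x,z)\in W\}$ shows that $\mathcal U\|G\sqsubseteq R$. Thus $\mathcal U$ is a solution that simulates every solution, and the last assertion follows. ∎

**Definition 1.** An automaton has *level* 0 if it is finitely branching, level 1 if it is image-finite with infinitely many initial states, and level 2 otherwise. The class $\mathcal C_{ijl}$ consists of the countable instances in which $G$, $R$ and $S$ have levels at most $i$, $j$ and $l$, respectively.

A countable instance is coded as a set $I\subseteq\mathbb N$ that lists its events, their partition, its states, its initial states and its transitions. It is *computable* if this set is decidable. It is then given by a program.

**Definition 2.** A *saturation test* is an arithmetical formula $\theta(I,A,W)$, that is, a first-order formula of arithmetic with three free set variables. It *accepts* $I$ if
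$$\exists A\subseteq\mathbb N\ \ \forall W\subseteq\mathbb N\ \ \theta(I,A,W).$$
We call $A$ the *annotation* and $W$ the *challenge*. The test is *exact* on a class if it accepts precisely those instances of the class with $S\in MSP(G,R)$.

The test of [4] has this form when applied to a countable reachable part. Its annotation lists the sets represented by the states. Its challenge is the set quantified in clause (sistate) or (7-c) of [4, Definition 7]. The proof of Theorem 5 shows how $W^\uparrow$ is handled.

In general, saturation tests define exactly the $\Sigma^1_2$ properties of instances. We use the following standard facts [12]. The class $\Sigma^1_2$ contains $\Sigma^1_1$ and $\Pi^1_1$, and is closed under conjunction, disjunction and number quantifiers. No $\Pi^1_2$-hard set is $\Sigma^1_2$.

## III. Two Families of Hard Instances

Both reductions start from Büchi automata. Clause (2-a) below is the hardness part of Finkel's theorem [6, Theorem 3.9]. We need two further properties, so we give a direct construction.

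**Lemma 2.** There are a finite alphabet $\Delta$ and one-counter Büchi automata $B_e$ over $\Delta$, without silent moves and computable from $e\in\mathbb N$, such that:

(2-a) the set $H=\{e:L(B_e)=\Delta^\omega\}$ is $\Pi^1_2$-hard;

(2-b) every word with a suffix in $L(B_e)$ belongs to $L(B_e)$;

(2-c) the initial state is accepting, and moves from non-accepting states neither test nor change the counter.

*Proof:* By Kleene's normal form [12], there is a decidable predicate $T$ for which the set of $e$ satisfying
$$\forall\beta\in\{0,1\}^\omega\ \exists f\in\mathbb N^\omega\ \forall n\ \ T(e,\beta|_n,f|_n) \tag{3}$$
is $\Pi^1_2$-complete. Here $|_n$ takes the prefix of length $n$. Identify binary strings, and likewise finite sequences of numbers, with natural numbers by computable bijections.

For a binary string $s$, call $(t,t')$ an *$(e,s)$-edge* if the following hold:

- the sequence $t'$ extends $t$ by one entry;
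- the code and the length of $t'$ are at most $|s|$;
- $T(e,s|_n,t'|_n)$ holds for all $n\le|t'|$.

These edges form a finite set that is computable from $(e,s)$ and grows when $s$ is extended. For given $\beta$, a function $f$ as in (3) exists iff the $(e,\beta|_n)$-edges, taken over all $n$, contain an infinite path.

Fix a nondeterministic counter machine with counters $c_1,\dots,c_d$ and two distinguished instruction labels, $\mathsf{start}$ and $\mathsf{out}$. It works in rounds. A round begins at $\mathsf{start}$ with $c_3=e$, $c_4=s$ and arbitrary values in the other counters, which it first clears. It visits $\mathsf{out}$ once with $(c_1,c_2)=(t,t')$ for each $(e,s)$-edge, and at no other time. It then appends an arbitrary bit to $s$ and returns to $\mathsf{start}$ with $c_3=e$.

Write a configuration with label $\ell$ as $\ell a_1^{c_1}\cdots a_d^{c_d}$, and let $\Delta$ consist of the labels and the letters $a_i$. A *block* of an infinite word is a finite factor running from one label up to, but excluding, the next. Let $L_e$ consist of the words with at least one of the following properties.

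1. The label $\mathsf{start}$ occurs only finitely often.
2. Some block is not a configuration, some $\mathsf{start}$ block has $c_3\ne e$, or two consecutive blocks do not form a step of the machine.
3. There is an infinite subsequence of $\mathsf{out}$ configurations in which $c_2$ of each equals $c_1$ of the next.

Each property survives the addition of a prefix, which gives (2-b).

A word without properties 1 and 2 describes, from its first $\mathsf{start}$ on, infinitely many rounds that generate some $\beta$. Every $\beta$ arises in this way. Each edge for $\beta$ is output in all sufficiently late rounds, so property 3 holds iff these edges contain an infinite path. Thus $L_e=\Delta^\omega$ iff (3) holds.

The automaton $B_e$ skips a prefix in a non-accepting waiting state and then chooses a property to verify.

- For property 1, it enters a state that loops on all letters except $\mathsf{start}$.
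- For property 2, it inspects one or two blocks and enters a sink if it finds a fault. It detects a wrong update of $c_i$ by counting the letters $a_i$ up in the first block and down in the second. All other faults need only finite control.
- For property 3, it loads $c_2$ from an $\mathsf{out}$ configuration and may then wait in a second non-accepting state. At a later $\mathsf{out}$ configuration it checks $c_1$ against its counter, loads $c_2$, and repeats.

All states other than the two waiting states are accepting. The initial state is an accepting copy of the first waiting state and is never re-entered. An accepting run either verifies its chosen property or stays forever inside an unfinished block, in which case property 1 holds. Hence $L(B_e)=L_e$, and (2-c) holds by construction. ∎

For the rest of this section, fix $e$. Write $B$ for the configuration graph of $B_e$, with initial configuration $q_0$ and set $F$ of accepting configurations. It is image-finite, and $q_0\in F$.

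In both families, $\Sigma_c=\Delta$. Controllable events are called *letters* and uncontrollable events are called *signals*. In both plants, every signal leads to a deadlock state $\mathsf{stop}$, and every $\alpha\in\Delta^\omega$ is a trace.

Every supervisor defined below has a loop on each signal at each state, and is therefore admissible. We specify only its letter transitions. In particular, $S_\alpha$ has states $j\in\mathbb N$, initial state 0, and transitions $j\xrightarrow{\alpha_j}j+1$.

**Observation 1.** In this setting, let $S$ be a solution with these signal loops.

(a) If $S$ simulates $\mathcal U$ when only letters are considered, then $S\in MSP(G,R)$.

(b) If $S\in MSP(G,R)$ and $S_\alpha\in SP(G,R)$, then $\alpha$ is a trace of $S$.

*Proof:* A signal of $\mathcal U\|G$ is matched by a loop of $S$, and no move follows it. So Lemma 1 gives (a). For (b), $\alpha$ is a trace of $S_\alpha\|G$, and simulation preserves infinite traces. ∎

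### A. An image-finite plant

The plant $G_1$ is a timer with an unknown initial value. It reports the letter at which it expired. Its states are $\mathsf{stop}$, a state $x_a$ for each $a\in\Delta$, and the natural numbers. The initial states are the natural numbers. There is a signal $\bar a$ for each letter $a$. For $a,b\in\Delta$, the transitions are
$$n+1\xrightarrow{b}n,\qquad 0\xrightarrow{b}x_b,\qquad x_a\xrightarrow{b}x_a,\qquad x_a\xrightarrow{\bar a}\mathsf{stop}.$$

The supervisor $S_1$ replaces Büchi acceptance by guessed deadlines, a familiar use of countable nondeterminism (cf. [13]). Its states are the pairs $(q,m)$ with $m\in\mathbb N$ such that $m=0$ iff $q\in F$. Its initial state is $(q_0,0)$, and
$$(q,m)\xrightarrow{b}(q',m')\quad\text{iff}\quad q\xrightarrow{b}q'\text{ and }(m=0\text{ or }m'=m-1).$$
Along an infinite run, $m$ is the distance to the next visit to $F$. Hence the infinite letter traces of $S_1$ are exactly $L(B)$.

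The specification $R_1$ consists of a copy of $S_1$, including its signal loops, and an additional initial state $z_a$ for each $a\in\Delta$. The state $z_a$ loops on all letters and on the single signal $\bar a$.

By (2-c), the deadline can be stored on a stack above the counter of $B_e$. Thus $R_1$ and $S_1$ are pushdown automata whose rules replace the top symbol by an arbitrary word from a given regular language.

**Theorem 1.** $S_1\in SP(G_1,R_1)$. Moreover, $S_1\in MSP(G_1,R_1)$ iff $e\in H$.

*Proof:* The first assertion follows from $S_1\|G_1\sqsubseteq S_1\sqsubseteq R_1$.

($\Rightarrow$) From the initial state $(0,n)$ of $S_\alpha\|G_1$, the only signal that can ever occur is $\overline{\alpha_n}$. So $(0,n)\sqsubseteq z_{\alpha_n}$, and every $S_\alpha$ is a solution. Observation 1(b) gives $L(B)=\Delta^\omega$.

($\Leftarrow$) We apply Observation 1(a). Let $W\in U_0$.

Suppose first that $W$ contains $(n,(q_0,0))$ for some $n$. Relate a set $V$ to a state $y$ of $S_1$ if $(x,y)\in V$ for some $x\neq\mathsf{stop}$. Every such $x$ has, for every letter, a successor other than $\mathsf{stop}$. This relation is therefore a simulation for letters, and it relates $W$ to $(q_0,0)$.

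Otherwise there is a word $\alpha$ with $(n,z_{\alpha_n})\in W$ for all $n$. A path from $W$ labelled $b_0\cdots b_n$ ends in a set containing $(x_{b_n},z_{\alpha_n})$. This pair lies in $W^\uparrow$ only if $b_n=\alpha_n$. So all letter paths from $W$ spell prefixes of $\alpha$. Since $\alpha\in L(B)$, one run of $S_1$ on $\alpha$ simulates them all. ∎

### B. An image-finite specification

The first reduction places a copy of the supervisor inside the specification. An image-finite specification cannot guess unbounded deadlines, so a different mechanism is needed.

We let the plant start timers of all lengths. The specification gives each timer one of finitely many tasks: to check a promised letter, or to check that $B$ reaches $F$ in time. A competing supervisor can then promise an entire infinite word in the middle of a run. Our supervisor answers by restarting $B$. The infinitely many initial states let it hold one more restart than its competitor.

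The plant $G_2$ has states $\mathsf{stop}$, $x_a$ for $a\in\Delta$, and $(n,\nu)$ for $n\in\mathbb N$ and $\nu\in\{\mathsf{new},\mathsf{old}\}$. Its initial state is $(0,\mathsf{new})$. Its signals are $\mathsf{new}$, $\mathsf{old}$ and the $\bar a$. For all letters $a,b$ and all $n,m,\nu$, it has the transitions
$$(n,\nu)\xrightarrow{b}(m,\mathsf{new}),\qquad(n+1,\nu)\xrightarrow{b}(n,\mathsf{old}),\qquad(0,\nu)\xrightarrow{b}x_b,$$
$$(n,\nu)\xrightarrow{\nu}\mathsf{stop},\qquad x_a\xrightarrow{\bar a}\mathsf{stop}.$$
Transitions of the first kind are called *reloads*.

Let $B^*$ have states $p=(q,k)$, where $q$ is a state of $B$ and $k\in\mathbb N$. Such a state is accepting iff $q\in F$. The transitions are
$$(q,k)\xrightarrow{b}(q',k)\ \text{ if }q\xrightarrow{b}q',\qquad\quad(q,k+1)\xrightarrow{b}(q_0,k)\ \text{ if }q\in F.$$
Transitions of the second kind are called *restarts*. Put $(q,k)^+=(q,k+1)$. Then $p\xrightarrow{b}p'$ implies $p^+\xrightarrow{b}p'^+$.

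The specification $R_2$ is given by the table, in which $p$ ranges over the states of $B^*$. Each allowed signal leads to $\top$. The initial states are all $(q_0,k)$.

| State | Allowed signals | Successors under a letter $b$ |
|---|---|---|
| $\top$ | all | $\top$ |
| $\top_{\rm new}$ | $\mathsf{new}$ | $\top$ |
| $\top_{\rm rest}$ | all except $\mathsf{new}$ | $\top$ |
| $z_a$ $(a\in\Delta)$ | $\mathsf{new},\mathsf{old},\bar a$ | $z_a$ and $\top_{\rm new}$ |
| non-accepting $p$ | $\mathsf{new},\mathsf{old}$ | its $b$-successors in $B^*$, and $\top_{\rm new}$ |
| accepting $p$ | $\mathsf{new},\mathsf{old}$ | its $b$-successors in $B^*$, all $z_a$, and $\top_{\rm rest}$ |

This specification is image-finite. Each plant state $x\ne\mathsf{stop}$ has exactly one signal, and $(x,z)\in W^\uparrow$ iff $z$ allows that signal.

The supervisor $S_2$ has states $(p,w)$ with $p$ a state of $B^*$ and $w\in\Delta^*$. Its initial states are all $((q_0,k),\varepsilon)$. It has a transition $(p,w)\xrightarrow{b}(p',w')$ iff $p\xrightarrow{b}p'$ in $B^*$ and either

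- $p$ is non-accepting and $w=bw'$, or
- $p$ is accepting and $w$ is a prefix of $bw'$.

Thus $w$ is a queue of promised letters, and it can be extended only at accepting states.

**Lemma 3.**

(3-a) Every infinite letter trace of $S_2$ belongs to $L(B)$.

(3-b) If $\alpha\in L(B)$ and $w$ is a finite prefix of $\alpha$, then $\alpha$ is a trace from $((q_0,k),w)$ for every $k$.

*Proof:* An infinite run has only finitely many restarts. It visits accepting states infinitely often, because the queue shrinks at all other states. Hence a suffix of its trace lies in $L(B)$, and (2-b) gives (3-a).

For (3-b), follow an accepting run of $B$ on $\alpha$. At each accepting state, extend the queue along $\alpha$ far enough to last until the next one. ∎

**Lemma 4.** The supervisor $S_2$ and all supervisors $S_\alpha$ belong to $SP(G_2,R_2)$.

*Proof:* For either kind of supervisor, relate $(y,x)$

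- to $\top$ in all cases;
- to $\top_{\rm new}$ or $\top_{\rm rest}$ if that state allows the signal of $x$;
- to $z_a$ if $x=x_a$.

These pairs satisfy the simulation condition.

For $S_2$, also relate $((p,w),(n,\nu))$ to $z_{w_n}$ if $n<|w|$, and to $p$ if $n\ge|w|$. This covers the initial states, and signals are matched by moves to $\top$. Consider a move $(p,w)\xrightarrow{b}(p',w')$. In every case $w$ is a prefix of $bw'$.

- Suppose $n<|w|$. Reloads are matched by $\top_{\rm new}$. If $n>0$, then $w'_{n-1}=w_n$, so $(n-1,\mathsf{old})$ is matched by $z_{w_n}$. If $n=0$, then $b=w_0$, so $x_b$ is matched by $z_{w_0}$.
- Suppose $n\ge|w|$ and $p$ is non-accepting. Then $w=bw'$, so $n>0$ and $n-1\ge|w'|$. The state $(n-1,\mathsf{old})$ is matched by $p'$, and reloads by $\top_{\rm new}$.
- Suppose $n\ge|w|$ and $p$ is accepting. A reload to $(m,\mathsf{new})$ is matched by $z_{w'_m}$ if $m<|w'|$, and by $p'$ otherwise. The remaining successor is matched by $\top_{\rm rest}$.

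For $S_\alpha$, relate $(j,(n,\nu))$ to $z_{\alpha_{j+n}}$. These pairs are checked as in the first case above. Also relate the initial state to $(q_0,0)$, which is accepting. From there, a reload to $(m,\mathsf{new})$ is matched by $z_{\alpha_{m+1}}$, and the move to $x_{\alpha_0}$ by $\top_{\rm rest}$. ∎

**Theorem 2.** $S_2\in MSP(G_2,R_2)$ iff $e\in H$.

*Proof:* ($\Rightarrow$) Combine Lemma 4, Observation 1(b) and (3-a).

($\Leftarrow$) Assume that $L(B)=\Delta^\omega$. Say that $W\subseteq W^\uparrow$ *promises* a finite or infinite word $w$ if, for each $n<|w|$, it contains $((n,\nu),z_{w_n})$ for some $\nu$.

**Claim.** If $W$ promises $w\ne\varepsilon$ and $W\xrightarrow{b}W'$ for a letter $b$, then $w=bv$ for a word $v$ that $W'$ promises.

Indeed, the successor $x_b$ of $(0,\nu)$ must have $z_{w_0}$ or $\top_{\rm new}$ as a partner in $W'$. This partner must allow $\bar b$, so $b=w_0$. For $0<n<|w|$, the successor $(n-1,\mathsf{old})$ cannot have the partner $\top_{\rm new}$, so it has the partner $z_{w_n}$. This proves the claim.

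Relate $W$ to a state $y$ of $S_2$ if one of the following holds:

(A) $W$ promises an infinite letter trace from $y$;

(B) $y=(p^+,w)$, $W$ promises $w$, and $((|w|,\nu),p)\in W$ for some $\nu$.

Each $W\in U_0$ contains $((0,\mathsf{new}),(q_0,k))$ for some $k$. So (B) relates it to the initial state $((q_0,k+1),\varepsilon)$. By Observation 1(a), it remains to match each letter move $W\xrightarrow{b}W'$. For pairs of type (A), the claim does this. Consider a pair of type (B).

*Case 1: $p$ is non-accepting.* No $b$-successor of $p$ in $R_2$ allows $\bar b$. Since $(0,\nu)\xrightarrow{b}x_b$, it follows that $w\ne\varepsilon$. By the claim, $w=bw'$ and $W'$ promises $w'$. The plant successor $(|w'|,\mathsf{old})$ cannot have the partner $\top_{\rm new}$. So it has a partner $p'$ in $W'$ with $p\xrightarrow{b}p'$ in $B^*$. The move to $(p'^+,w')$ restores (B).

*Case 2: $p=(q,k)$ is accepting.* Let $v=\varepsilon$ if $w=\varepsilon$, and otherwise let $v$ be as in the claim. Then $W'$ promises $v$, and $w$ is a prefix of $bv$. Extend $v$ one letter at a time for as long as $W'$ promises the result.

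If this process never stops, $W'$ promises an infinite word $\alpha$ extending $v$. The supervisor uses a restart,
$$((q,k+1),w)\xrightarrow{b}((q_0,k),v),$$
and (3-b) gives (A).

Otherwise the process stops at a finite word $w'$. The reload target $(|w'|,\mathsf{new})$ has a partner in $W'$ among the $b$-successors of $p$ in $R_2$. This partner is not $\top_{\rm rest}$, which forbids $\mathsf{new}$. It is not any $z_a$, since $W'$ would then promise $w'a$. So it is a state $p'$ with $p\xrightarrow{b}p'$ in $B^*$. As $w$ is a prefix of $bw'$, the supervisor can move to $(p'^+,w')$, which restores (B). ∎

## IV. Saturation Certificates

We now turn to the cases that these lower bounds leave open. Saturation in [4] compares successor sets by inclusion. We compare them by the finite behaviours that they permit from a given plant state.

Consider the formulas $\varphi::=\mathsf{tt}\mid\varphi\wedge\varphi\mid\langle\sigma\rangle\varphi$, where $\langle\sigma\rangle\varphi$ holds at a state if $\varphi$ holds at one of its $\sigma$-successors. Let $\mathrm{Th}(p)$ be the set of formulas true at $p$. By induction on formulas, $p\sqsubseteq q$ implies $\mathrm{Th}(p)\subseteq\mathrm{Th}(q)$, and $\mathrm{Th}((p,q))=\mathrm{Th}(p)\cap\mathrm{Th}(q)$.

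Truth in $\mathcal U$ can be described without quantifying over sets. Put $D_{\mathsf{tt}}=W^\uparrow$, $D_{\varphi\wedge\psi}=D_\varphi\cap D_\psi$, and
$$D_{\langle\sigma\rangle\varphi}=\{(x,z)\in W^\uparrow:\ \forall x\xrightarrow{\sigma}x'\ \exists z\xrightarrow{\sigma}z'\ \ (x',z')\in D_\varphi\}.$$
Since $M(W,\sigma)$ is upward closed in $\wp(W^\uparrow)$, induction gives
$$\varphi\in\mathrm{Th}(W)\quad\text{iff}\quad W\subseteq D_\varphi. \tag{4}$$

Write $W\preceq_xV$ if $\mathrm{Th}(W)\cap\mathrm{Th}(x)\subseteq\mathrm{Th}(V)$. This is a preorder. By (2), $W\supseteq V$ implies $W\preceq_xV$.

**Definition 3.** A *saturation certificate* for $S$ is a set $K\subseteq\wp(W^\uparrow)\times X\times Y$ satisfying two clauses.

(init) For all $x\in X_0$ and $W\in U_0$, there is $(V,x,y)\in K$ with $y\in Y_0$ and $W\preceq_xV$.

(step) For all $(V,x,y)\in K$, $x\xrightarrow{\sigma}x'$ and $W\in M(V,\sigma)$, there is $(V',x',y')\in K$ with $y\xrightarrow{\sigma}y'$ and $W\preceq_{x'}V'$.

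The certificate is *strict* if both clauses hold with $\supseteq$ in place of $\preceq_x$ and $\preceq_{x'}$.

Clause (init) relaxes (sistate) of [4, Definition 7], and (step) relaxes (7-a) and (7-c).

**Example 1.** Let $G$ consist of countably infinitely many initial states and $R$ of two, each with a loop on the only event. Clause (sistate) forces every saturated $(G,R)$-automaton to have $2^{\aleph_0}$ initial states. In contrast, the supervisor with one looping state $y$ has the countable strict certificate $\{(\emptyset,x,y):x\in X\}$.

Give $\wp(W^\uparrow)=\{0,1\}^{W^\uparrow}$ its compact product topology. By (4), the set of states of $\mathcal U$ satisfying a given formula is closed.

**Lemma 5.** Let $R$ be image-finite and let $p$ be a state of any automaton. If $\mathrm{Th}(p)\subseteq\mathrm{Th}(W)$, then $p\sqsubseteq W$.

*Proof:* The set $M(W,\sigma)$ is closed, because each of its defining conditions requires $W'$ to meet a given finite set. Let $p\xrightarrow{\sigma}p'$. For $\varphi\in\mathrm{Th}(p')$, the sets $M(W,\sigma)\cap\wp(D_\varphi)$ are closed and nonempty, and their family is closed under finite intersections. By compactness, they have a common member $W'$, and $\mathrm{Th}(p')\subseteq\mathrm{Th}(W')$. Thus inclusion of theories is a simulation. ∎

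**Theorem 3.** Let $S\in SP(G,R)$ have a saturation certificate $K$. If $K$ is strict or $R$ is image-finite, then $S\in MSP(G,R)$.

*Proof:* By (2) or Lemma 5, the clauses supply triples with $(W,x)\sqsubseteq V$ and $(W,x')\sqsubseteq V'$, respectively. Relate $(W,x)$ to $y$ if $(W,x)\sqsubseteq V$ for some $(V,x,y)\in K$. Clause (init) covers the initial states.

Let $(W,x)\xrightarrow{\sigma}(W_1,x')$. Then $(W_1,x')\sqsubseteq W_2$ for some $W_2\in M(V,\sigma)$. Clause (step) and (1) give $(V',x',y')\in K$ with $y\xrightarrow{\sigma}y'$ and
$$(W_1,x')\sqsubseteq(W_2,x')\sqsubseteq V'.$$
Hence $\mathcal U\|G\sqsubseteq S$, and Lemma 1 applies. ∎

For the converse, the difficulty is to keep the certificate small, since $\mathcal U$ can be uncountable. Call $V\subseteq W^\uparrow$ a *label* of $(p,x)$ if $(V,x)\sqsubseteq p$ and $(p,x)\sqsubseteq V$. We show that the pairs that have a label suffice.

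**Lemma 6.** Let $R$ be image-finite, let $C\subseteq\wp(W^\uparrow)$ be closed, let $Q$ be a set of states of some automaton, and let $x\in X$. Assume:

(6-a) for each $W\in C$ there is $p\in Q$ with $(W,x)\sqsubseteq p$;

(6-b) for each $p\in Q$ there is $W\in C$ with $(p,x)\sqsubseteq W$.

Then for each $W\in C$ there is $p\in Q$ such that $(p,x)$ has a label, and $W\preceq_xV$ for every label $V$ of $(p,x)$.

*Proof:* For a nonempty $\preceq_x$-chain $(W_i)$ in $C$, the sets $\{V\in C:W_i\preceq_xV\}$ are closed, nonempty and nested. By compactness, the chain has an upper bound in $C$. Zorn's lemma therefore gives a $\preceq_x$-maximal $W^*\in C$ with $W\preceq_xW^*$.

By (6-a), (6-b) and (1), there are $p\in Q$ and $W''\in C$ with
$$(W^*,x)\sqsubseteq(p,x)\sqsubseteq W''.$$
Thus $W^*\preceq_xW''$, and maximality gives $W''\preceq_xW^*$. Consequently,
$$\mathrm{Th}((p,x))\subseteq\mathrm{Th}(W'')\cap\mathrm{Th}(x)\subseteq\mathrm{Th}(W^*).$$
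By Lemma 5, $W^*$ is a label of $(p,x)$. Every label $V$ satisfies $(W^*,x)\sqsubseteq(p,x)\sqsubseteq V$, so $W\preceq_xW^*\preceq_xV$. ∎

**Theorem 4.** Let $S\in MSP(G,R)$.

(a) If $G$ is finitely branching, then $S$ has a strict certificate in which every set $V$ is finite.

(b) If $R$ is finitely branching, then $S$ has a certificate with at most one triple for each pair $(x,y)$.

(c) If $G$ and $R$ are image-finite and the instance is countable, then $S$ has a countable certificate.

For a countable instance, the certificates in (a) and (b) are countable as well.

*Proof:* We use $S\sqsubseteq\mathcal U$ and $\mathcal U\|G\sqsubseteq S$ throughout. If $G$ is image-finite, choosing one partner for each of finitely many moves gives
$$\text{if $E$ is finite, each member of $M(E,\sigma)$ includes a finite member of $M(E,\sigma)$.} \tag{5}$$

(a) Put $K=\{(V,x,y):V\text{ is finite and }(V,x)\sqsubseteq y\}$. As $X_0$ is finite, each member of $U_0$ includes a finite member of $U_0$. This gives the strict form of (init). Property (5) gives the strict form of (step).

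Parts (b) and (c) share a construction. Let $P$ be an automaton with a transition-preserving map $h$ into $S$. Choose a label $\lambda(p,x)$ for each pair that has one, and let $K_P$ consist of the resulting triples $(\lambda(p,x),x,h(p))$.

The set $K_P$ satisfies (step). To see this, let $V=\lambda(p,x)$ and $x\xrightarrow{\sigma}x'$. Apply Lemma 6 to $C=M(V,\sigma)$, the set $Q$ of $\sigma$-successors of $p$, and the state $x'$. Its two hypotheses follow from $(V,x)\sqsubseteq p$ and $(p,x)\sqsubseteq V$. It remains to choose $P$ so that (init) holds.

(b) Take $P=S$, with $h$ the identity. Since $Z_0$ is finite, $U_0$ is closed. Lemma 6 with $C=U_0$ and $Q=Y_0$ gives (init).

(c) Here $U_0$ need not be closed, and we replace it by a closed subset obtained by diagonalization. Let $\mathcal U_{\rm fin}$ be the restriction of $\mathcal U$ to finite sets, all regarded as initial. Take $P=S\|\mathcal U_{\rm fin}$, with $h$ the first projection. Then $K_P$ is countable. By (5), every state $W$ of $\mathcal U$ is simulated by each of its finite subsets, viewed as a state of $\mathcal U_{\rm fin}$.

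Call a function $f:X_0\to Z_0$ a *selector* if its graph lies in $W^\uparrow$, and identify it with its graph. Selectors belong to $U_0$, and each member of $U_0$ includes one. List $X_0$ without repetitions as $x_1,x_2,\dots$, a list that may be finite. List $Y_0$ as an infinite sequence $y_1,y_2,\dots$, allowing repetitions. By $S\sqsubseteq\mathcal U$ and (2), there are selectors $f_j$ with $y_j\sqsubseteq f_j$.

Fix $x\in X_0$ and $W\in U_0$, and choose $k$ with $(W,x)\sqsubseteq y_k$. Put
$$C=\{f\text{ a selector}:\ f(x_i)\in\{f_j(x_i):j\le\max(i,k)\}\text{ for all }i\}.$$
Each $x_i$ has only finitely many permitted values, so $C$ is closed. Also $f_k\in C$ and $W\preceq_xf_k$.

Let $Q$ consist of the states $(y,E)$ of $P$ with $y\in Y_0$ that are simulated by some member of $C$. Then (6-b) holds.

To check (6-a), let $f\in C$, and choose $j$ with $(f,x)\sqsubseteq y_j$. Let $E$ be the restriction of $f$ to the $x_i$ with $i\le j$. Then $(f,x)\sqsubseteq(y_j,E)$ by (1). Let $g$ agree with $f$ at $x_i$ for $i\le j$, and with $f_j$ for $i>j$. The value $f_j(x_i)$ is permitted whenever $i>j$, so $g\in C$. Since $g\subseteq f_j\cup E$, property (2) gives
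$$(y_j,E)\sqsubseteq f_j\cup E\sqsubseteq g.$$
Hence $(y_j,E)\in Q$, which proves (6-a).

Apply Lemma 6 to $f_k\in C$. It gives $p\in Q$ with $W\preceq_xf_k\preceq_x\lambda(p,x)$ and $h(p)\in Y_0$. This is (init). ∎

In particular, for a finitely branching specification and a plant of any cardinality, a solution is maximally permissive iff it has a certificate with at most one set $V$ for each pair $(x,y)$. This gives a representation-independent converse to [4, Theorem 2] in that case, which includes all finite systems.

## V. The Classification and Its Consequences

To bound the complexity from above, we show that countable competitors suffice.

**Lemma 7.** Let $G$ and $S$ be countable. If $S'\|G\not\sqsubseteq S$ for some solution $S'$, then the same holds for some countable solution.

*Proof:* Choose an initial state $(y_0',x_0)$ of $S'\|G$ that no initial state of $S$ simulates. Non-similarity is an inductively defined relation. Hence each triple $(y',x,y)$ with $(y',x)\not\sqsubseteq y$ has an ordinal rank and a witnessing move $(y',x)\xrightarrow{\sigma}(y'',x')$. For every $\sigma$-successor $y_1$ of $y$, the triple $(y'',x',y_1)$ is again non-similar and has smaller rank.

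Close $\{y_0'\}$ under one chosen witness $y''$ for each such $x$ and $y$, and under one chosen successor for each enabled event. The resulting set is countable. The subautomaton that it induces, with initial state $y_0'$, is simulated by $S'$ and enables the same events at each of its states. It is therefore a solution. By induction on rank, the non-similar triples remain non-similar in it. ∎

**Theorem 5.** Let $i,j,l\in\{0,1,2\}$. There is an exact saturation test on $\mathcal C_{ijl}$ if and only if
$$i+j\le2\quad\text{or}\quad l\le1.$$
In each remaining case, deciding $S\in MSP(G,R)$ for computable instances in $\mathcal C_{ijl}$ is $\Pi^1_2$-complete. Hardness holds for a fixed plant and under the guarantee that $S\in SP(G,R)$.

*Proof:* *The remaining cases.* The statement $S\in SP(G,R)$ is $\Sigma^1_1$, and so is $S'\|G\sqsubseteq S$. By Lemma 7, maximality requires an implication between two $\Sigma^1_1$ statements for every countable $S'$. It is therefore $\Pi^1_2$. That a program describes an instance of $\mathcal C_{ijl}$ is an arithmetical condition.

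Theorem 1 reduces $H$ to $\mathcal C_{122}$. Lemma 4 and Theorem 2 reduce $H$ to $\mathcal C_{212}$. Both classes lie in $\mathcal C_{222}$. The instances are computable uniformly in $e$, and the plants do not depend on $e$. An exact test on any of these three classes would make $H$ a $\Sigma^1_2$ set, contrary to (2-a).

*The case $i+j\le2$.* The class lies in $\mathcal C_{022}$, $\mathcal C_{112}$ or $\mathcal C_{202}$. By Theorems 3 and 4, a solution is maximally permissive iff it has a countable certificate, which we require to be strict for $\mathcal C_{022}$.

To express this as a test, let the annotation list

- a simulation witnessing $S\|G\sqsubseteq R$;
- a relation $D\subseteq X\times Z$;
- the sets $D_\varphi$, $\mathrm{Th}(x)$ and $\mathrm{Th}(y)$;
- the triples of $K$.

Read the challenge as a set $W\subseteq X\times Z$. The formula $\theta$ states the following.

1. The supervisor is admissible, and the listed simulation is correct.
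2. The relation $D$ is stable, and if $W$ is stable then $W\subseteq D$.
3. The listed sets $D_\varphi$, $\mathrm{Th}(x)$ and $\mathrm{Th}(y)$ satisfy their defining recursions, with $D$ in place of $W^\uparrow$.
4. Clauses (init) and (step), or their strict forms, hold for this particular $W$.

Taken over all challenges, item 2 forces $D=W^\uparrow$. Item 3 then determines the listed sets. All four items are arithmetical, the last by (4).

*The case $l\le1$.* If $S$ is image-finite, then $\mathrm{Th}(p)\subseteq\mathrm{Th}(y)$ implies $p\sqsubseteq y$. This is the argument of Lemma 5, with the finite set of successors of $y$ in place of $M(W,\sigma)$. By Lemma 1, we obtain an exact test by replacing item 4 with the following condition: if $W\in U_0$, then each $x\in X_0$ has some $y\in Y_0$ with $\mathrm{Th}(W)\cap\mathrm{Th}(x)\subseteq\mathrm{Th}(y)$. ∎

**Corollary 1.** Suppose that a saturation test accepts only instances with $S\in MSP(G,R)$. Then it rejects a maximally permissive instance $(G_1,R_1,S_1)$, whose specification and supervisor are pushdown automata in the sense of Section III-A. It also rejects a maximally permissive instance $(G_2,R_2,S_2)$, whose specification is image-finite.

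*Proof:* For either family, the accepted indices form a $\Sigma^1_2$ subset of $H$, which must be proper. ∎

It is remarked in [4] that a system can be made image-finite by allowing infinitely many initial states. The next corollary limits what such a transformation can preserve.

**Corollary 2.** No algorithm transforms every computable instance $(G,R,S)$ into a computable instance $(G',R',S')$ with $G'$ and $R'$ image-finite such that
$$S\in MSP(G,R)\quad\text{iff}\quad S'\in MSP(G',R').$$
This remains true if the inputs are restricted to image-finite plants, or to image-finite specifications.

*Proof:* Applying such an algorithm to the appropriate family of Section III, and then the exact test on $\mathcal C_{112}$, would make $H$ a $\Sigma^1_2$ set. ∎

Finally, comparison with all computable supervisors does not establish maximality.

**Corollary 3.** Each of the two families contains an instance with $S\in SP(G,R)\setminus MSP(G,R)$ in which $S'\|G\sqsubseteq S\|G$ for every computable solution $S'$.

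*Proof:* Let $H'$ be the set of indices $e$ for which the comparison holds for every computable solution. Its definition applies a number quantifier to an implication between $\Sigma^1_1$ statements, so $H'$ is $\Sigma^1_2$. Since $H\subseteq H'$ and $H$ is not $\Sigma^1_2$, some $e$ lies in $H'\setminus H$. ∎

## VI. Conclusion

For countable systems, the saturation test of [4] can be made exact and independent of state representation when the plant is finitely branching, when the specification is finitely branching, or when both are image-finite. An exact test also exists when the supervisor is image-finite. Among the classes of Definition 1, there are no other cases. In the remaining ones, maximal permissiveness of computable instances is $\Pi^1_2$-complete, whereas being a solution is only $\Sigma^1_1$.

The tests given here are logical characterizations, not decision procedures, and the lower bounds concern infinite systems. The supervisor in Theorem 2 uses a queue. We do not know whether the lower bound for image-finite specifications persists when all three automata are pushdown automata in the sense of Section III-A.
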